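# Approximating Symmetric Convex Sets Using Averaged Sublinear Networks: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case accuracy of a sublinear network of width $m$ averaged over a finite group $G\subset O(d)$. For $d\ge3$ and $m\ge C_d|G|^{3(d-1)}$, the Hausdorff error over $G$-invariant convex bodies lying between two fixed balls is of order $m^{-2/(d-1)}$, as it is without symmetry. Sharing the weights along orbits gives $(m|G|)^{-2/(d-1)}$ at the same cost. The lower bound holds for sums of arbitrarily many networks, and it fails in the plane. We also show that, for $d\ge3$ and small $\varepsilon$, it takes $\exp(\Theta(\varepsilon^{-(d-1)/2}))$ convex sets for the Minkowski sums of their affine images to approximate all bodies between the two balls within $\varepsilon$.

## 1 Introduction

### 1.1 Approximation by Minkowski Sums

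Polytopes with $m$ vertices approximate the convex subsets of a ball of $\mathbb R^d$ with Hausdorff error $O(m^{-2/(d-1)})$ [1, 2]. The metric entropy of these sets is of order $\varepsilon^{-(d-1)/2}$ [3]. Minkowski sums can be much richer than their summands: $d-1$ polytopes with $m$ vertices can add up to one with $m^{d-1}$ vertices [4], and every convex polygon is a sum of triangles and segments [5, Section 3.2].

For $d\ge3$, indecomposability is an obstruction. A simplicial polytope has only homothetic summands [6], and it is a limit of sums from a given class only if it is a limit of homothetic copies of single members [7, 8]. Likewise, sums of affine images of one body are nowhere dense (see [9]). However, these statements give no rate. Quantitative results, mostly for simplices, were obtained in [10] in a model alternating sums and convex hulls.

### 1.2 Neural Representations of Symmetric Convex Sets

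Martinet [11] parametrizes support and gauge functions by a log-sum-exp network that is sublinear by construction, and proves its universality. The architecture is applied to shape functionals in [12]. Symmetry is imposed in [11] by frame averaging [13] over the whole group. This is tested in the plane, and the resulting factor $|G|$ in the evaluation cost is listed as a limitation.

One may hope that the extra cost buys accuracy, since only a fundamental domain remains to be described. Without convexity, frame-averaged networks inherit the approximation rates of their backbones [14]. The standard alternative to averaging is weight sharing [15]. For convex networks, indecomposability has been used to prove depth lower bounds for exact representation [16].

### 1.3 Main contributions

For convex bodies between two fixed balls, we prove the following.

1. For $d\ge3$ and $m\ge C|G|^{3(d-1)}$, frame averaging improves the worst-case error by at most a factor depending on $d$. The same holds for sums of any number of width-$m$ networks. Weight sharing, in contrast, divides the required width by $|G|$ (Theorem 2.1).
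2. In the plane, for $m\ge C|G|^3$, frame averaging attains the same upper bound as weight sharing (Proposition 2.2).
3. For $d\ge3$, a dictionary whose affine images generate all bodies within a small $\varepsilon$ by Minkowski addition is, on the logarithmic scale, as large as an $\varepsilon$-net (Theorem 2.2).
4. For a double cone in $\mathbb R^3$ with $k$-fold symmetry, averaging has error of order $m^{-2}$ and sharing of order $(mk)^{-2}$, for all $k$ and all $m\ge5$. The same holds for a cylinder in the gauge parametrization (Theorem 3.1).

Two ideas are borrowed. Rigidity propagates along chains of triangles [6], and some single summand must inherit the complexity of a sum [7, 16]. We make them stable at the critical accuracy $m^{-2/(d-1)}$, uniformly in the number of summands.

## 2 Parametrization of symmetric convex sets using neural networks

### 2.1 Frame averaging and weight sharing

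We write $n=d-1$. Let $B$ be the closed unit ball of $\mathbb R^d$, $\mathbb S$ its boundary and $\sigma$ the uniform probability on $\mathbb S$. We set $\|f\|=\sup_{\mathbb S}|f|$ and $M(f)=\int f\,d\sigma$. Sublinear functions are the support functions $h_L$ of non-empty compact convex sets, and
$$h_{K+L}=h_K+h_L,\qquad d_H(K,L)=\|h_K-h_L\|.$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$.

The sublinear network of [11], with neurons $a_1,\dots,a_m\in\mathbb R^d$ and temperature $\beta>0$, is
$$p(x)=\beta|x|\log\sum_{i=1}^m\exp\Big(\frac{a_i\cdot x}{\beta|x|}\Big).$$
It is sublinear, and smooth away from $0$ [11, Proposition 2.4]. For $u\in\mathbb S$,
$$0\le p(u)-\max_i a_i\cdot u\le\beta\log m,\qquad \sum_i e^{-(p(u)-a_i\cdot u)/\beta}=1. \tag{1}$$

Let $\mathcal N_m$ be the set of networks with at most $m$ neurons. It is stable under positive multiples, addition of linear forms and orthogonal changes of variable. Let $\mathcal N_m^+$ be the set of all finite sums of elements of $\mathcal N_m$, each with its own temperature.

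For a finite group $G\subset O(d)$, we compare two invariant classes:

- the *averaged* networks $\mathcal A_m^G=\{\frac1{|G|}\sum_{g\in G}p\circ g: p\in\mathcal N_m\}$ used in [11];
- the *weight-sharing* networks $\mathcal W_m^G$, whose neurons are the $ga_i$ with $g\in G$, for at most $m$ vectors $a_i$.

Both store $m$ vectors and evaluate $m|G|$ inner products. They differ in whether the sum over $G$ lies outside or inside the logarithm. Note that $\mathcal A_m^G\subset\mathcal N_m^+$ and $\mathcal W_m^G\subset\mathcal N_{m|G|}$.

Let $\mathcal K$ be the set of convex bodies with $\frac12B\subset K\subset2B$, and let $\mathcal K_G$ consist of the $G$-invariant ones. The worst-case error of a class $\mathcal F$ is
$$E_G(\mathcal F)=\sup_{K\in\mathcal K_G}\ \inf_{p\in\mathcal F}\|h_K-p\|.$$

**Remark 2.1.** Our estimates also hold for the gauge parametrization $\Omega=\{p\le1\}$. The gauge of $K$ is $g_K=h_{K^\circ}$, and $\mathcal K_G$ is stable under polarity. If $d_H(K,\Omega)=\varepsilon\le\frac14$, then $(1-2\varepsilon)K\subset\Omega\subset(1+2\varepsilon)K$, so $\|g_K-p\|\le8\varepsilon$. Conversely, if $\|g_K-p\|=\varepsilon\le\frac14$, then $d_H(K,\Omega)\le\|1/g_K-1/p\|\le8\varepsilon$.

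### 2.2 Upper bounds

Let $\Sigma_r=\{u\in\mathbb S:|gu-u|\le r\text{ for some }g\in G\setminus\{I\}\}$. Every $g\ne I$ has order at most $|G|$, so $g-I$ has operator norm at least $2\sin(\pi/|G|)\ge4/|G|$. Thus $|gu-u|\ge4|u\cdot e|/|G|$ for some unit vector $e$ depending on $g$. Summing over $g$ gives
$$\sigma(\Sigma_r)\le C|G|^2r. \tag{2}$$

The next result is an equivariant form of the construction in [1, 2].

**Proposition 2.1.** *If $d\ge2$ and $m\ge C|G|^{3n}$, then $E_G(\mathcal W_m^G)\le C(m|G|)^{-2/n}$ and $E_G(\mathcal A_m^G)\le Cm^{-2/n}$.*

*Proof.* Let $\delta\le|G|^{-3}$, and let $u_1,\dots,u_k\in\mathbb S$ be a maximal family whose orbits are at mutual distances greater than $\delta$. The union of these orbits is $\delta$-dense.

For $u_i\notin\Sigma_\delta$, the caps of radius $\delta/2$ around all the points $gu_i$ are disjoint. For $u_i\in\Sigma_\delta$, the caps of radius $\delta/2$ around the $u_i$ are disjoint and lie in $\Sigma_{2\delta}$. By (2),
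$$k\le C\delta^{-n}/|G|+C|G|^2\delta^{1-n}\le C_1\delta^{-n}/|G|.$$
The assumption on $m$ allows the choice $\delta=(C_1/(m|G|))^{1/n}$, for which $k\le m$.

Let $K\in\mathcal K_G$ and let $\Pi$ be the nearest-point projection onto $K$, which commutes with $G$. Set $a_i=\Pi(3u_i)$ and $P=\operatorname{conv}\{ga_i\}\subset K$.

Given $u\in\mathbb S$, take $x\in K$ with $x\cdot u=h_K(u)$, and let $z$ be the point of $3\mathbb S$ on the ray $x+\mathbb R_+u$. Some $z'=3gu_i$ is within $3\delta$ of $z$. Put $x'=\Pi(z')$ and $u'=(z'-x')/|z'-x'|$. The maps $\Pi$ and $I-\Pi$ are $1$-Lipschitz, and $|z-x|,|z'-x'|\ge1$. Hence $|x-x'|\le3\delta$ and $|u-u'|\le3\delta$. Since $(x-x')\cdot u'\le0$,
$$h_K(u)-h_P(u)\le(x-x')\cdot(u-u')\le9\delta^2.$$
Letting $\beta\to0$ in (1) proves the first bound.

For the second, apply the first with the trivial group. Averaging over $G$ does not increase the distance to the invariant function $h_K$. ∎

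In the plane, averaging can do better.

**Proposition 2.2.** *If $d=2$ and $m\ge C|G|^3$, then $E_G(\mathcal A_m^G)\le C(m|G|)^{-2}$.*

*Proof.* Take the polygon $P$ above, built from at most $k=\lfloor m/2\rfloor-1$ orbits. Its edges $e$, with lengths $l_e$ and outer normals $u_e$, form at most $2k$ orbits.

Consider the weights $w_e\ge0$ that have the same sum as the $l_e$ on each orbit and satisfy $\sum w_eu_e=0$. They form a non-empty polytope, cut out of the positive orthant by at most $2k+2\le m$ equations. A vertex of this polytope has at most $m$ non-zero weights. These are the edge lengths of a polygon or segment $L$ with at most $m$ vertices.

Edge lengths add under Minkowski addition and determine a polygon up to translation. Hence $\frac1{|G|}\sum_ggL=P+z$, where $z$ is fixed by $G$. The average of $h_{L-z}$ over $G$ is therefore $h_P$, and we conclude by (1). ∎

### 2.3 Lower bounds

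From dimension three on, both bounds of Proposition 2.1 are sharp.

**Theorem 2.1.** *Let $d\ge3$, let $G\subset O(d)$ be finite and let $m\ge C|G|^{2n}$. There is $K\in\mathcal K_G$ such that*
$$\|h_K-p\|\ge c\,m^{-2/n}\qquad\text{for all }p\in\mathcal N_m^+.$$
*Consequently, for $m\ge C|G|^{3n}$,*
$$E_G(\mathcal A_m^G)\asymp E_G(\mathcal N_m^+)\asymp m^{-2/n},\qquad E_G(\mathcal W_m^G)\asymp(m|G|)^{-2/n}.$$

*Sketch of proof.* We take the convex hull of an invariant subset of $\mathbb S$ that mostly looks like a lattice of mesh $\delta$ with simplicial Delaunay cells. The failure of a sublinear function to be linear on the Voronoi cells is measured by a non-negative linear functional. If a sum is within $c\delta^2$ of $h_K$, this functional is small for one normalized summand.

Near each cell, that summand is then close to a multiple of $h_K$ plus a linear form. The mean width bounds the average of the multipliers from below, and the surface area bounds the average of their $n$-th powers from above. Since $n\ge2$, a fixed proportion of them are of order one. This forces $\beta\le C\delta^2$, and then $m\ge c\delta^{-n}$. Appendix B contains the complete argument. ∎

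By (1), the same lower bound holds for Minkowski sums of any number of polytopes with at most $m$ vertices. It is natural to ask whether other building blocks would profit more from summation. When their complexity is measured by metric entropy, they do not.

**Theorem 2.2.** *Let $d\ge3$ and $0<\varepsilon\le c$.*

*(i) Let $\mathcal D$ be a family of sublinear functions, stable under positive multiples. Suppose that every $h_K$, $K\in\mathcal K$, is within $\varepsilon$ of a finite sum of elements of $\mathcal D$. Then $\mathcal D$ contains at least $\exp(c\varepsilon^{-n/2})$ functions $h$ with $M(h)=1$ whose mutual distances modulo linear forms exceed $c\varepsilon$.*

*(ii) Let $N(\varepsilon)$ be the least number of compact convex sets in $\mathbb R^d$ such that every $K\in\mathcal K$ is within Hausdorff distance $\varepsilon$ of a finite Minkowski sum of their affine images. Then $\log N(\varepsilon)\asymp\varepsilon^{-n/2}$.*

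The proof is also in Appendix B. For $d=2$, a single triangle gives $N(\varepsilon)=1$.

**Remark 2.2.** Part (i) applies to blocks of any depth. Suppose the normalized blocks are, modulo linear forms, the image of $[0,1]^q$ under a map with Lipschitz constant $\kappa\ge1$. Covering the cube gives $q\log(C\kappa/\varepsilon)\ge c\varepsilon^{-n/2}$, where the cube carries the maximum norm. This holds however many blocks are added.

## 3 Application to the double cone and the cylinder

The body in Theorem 2.1 depends on $m$. We now show a separation for a fixed elementary shape, with no condition relating $m$ to $G$.

### 3.1 Kinks force a low temperature

The following proposition is also used in Appendix B.

**Proposition 3.1.** *Let $u,e$ be orthonormal and $v(z)=\sqrt{1-z^2}\,u+ze$. Let $p$ be a network of any width with $p(u)=0$. Suppose that, for some $0<z\le\frac12$ and $\alpha>0$,*
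$$p(v(\pm z))\ge\alpha,\qquad p(v(\pm2z))\le3\alpha.$$
*Then $\beta\le4\alpha$.*

*Proof.* By (1), the numbers $b_i=-a_i\cdot u/\beta$ are non-negative. Hence
$$F(z)=\tfrac12\big(e^{p(v(z))/\beta}+e^{p(v(-z))/\beta}\big)=\sum_ie^{-b_i}\,e^{b_i(1-\sqrt{1-z^2})}\cosh\frac{z\,a_i\cdot e}{\beta}$$
is, on $[-1,1]$, a power series in $z^2$ with non-negative coefficients and constant term $1$. It follows that $F(2z)-1\ge4(F(z)-1)$.

With $X=e^{\alpha/\beta}>1$, we get $X^3-1\ge4(X-1)$, that is, $X^2+X\ge3$. Thus $X>1.3>e^{1/4}$. ∎

### 3.2 Approximation with $k$-fold symmetry

Let $K_0\subset\mathbb R^3$ be the convex hull of $\pm e_3$ and the horizontal unit disc. Its support function
$$h_0(x)=\max\Big(\sqrt{x_1^2+x_2^2},\,|x_3|\Big)$$
is also the gauge of the cylinder $K_0^\circ$.

**Theorem 3.1.** *For all $m\ge1$ and $p\in\mathcal N_m^+$, we have $\|h_0-p\|\ge cm^{-2}$. If $G$ is the group of $k$ rotations about $e_3$ and $m\ge5$, then*
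$$\inf_{p\in\mathcal A_m^G}\|h_0-p\|\asymp m^{-2},\qquad\inf_{p\in\mathcal W_m^G}\|h_0-p\|\asymp(mk)^{-2}.$$

*Proof.* Suppose an element of $\mathcal N_m^+$ is within $\varepsilon>0$ of $h_0$. We may assume that $\varepsilon$ is small. Let $de$ be the uniform probability on the horizontal unit circle. Define $w(h)=\frac12(h(e_3)+h(-e_3))$ and
$$\Gamma(h)=2\int\big[h(e+e_3)+h(e-e_3)-h(e)\big]\,de-2w(h).$$
For a network $p$, we have $w(p)\ge0$ and $\Gamma(p)=\int(r_0+r_++r_-)\,de$, where
$$r_0=p(e+e_3)+p(e-e_3)-2p(e),\qquad r_\pm=p(e\pm e_3)-\nabla p(\pm e_3)\cdot(e\pm e_3).$$
These three functions are non-negative by convexity.

Moreover $\Gamma(h_0)=0$, $w(h_0)=1$, and $|\Gamma(f)|\le10\|f\|$ for positively homogeneous $f$. By additivity, some summand $p$ satisfies, after scaling, $w(p)=1$ and $\Gamma(p)\le20\varepsilon$. Put $\rho=80\varepsilon$. The set $J=\{e:r_0+r_++r_-\le\rho\}$ has measure at least $\frac34$.

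Subtracting a linear form, we may assume $\nabla p(\pm e_3)=\pm\xi$, so that $\xi\cdot e_3=1$. Then
$$p(e\pm e_3)=1\pm\xi\cdot e+r_\pm,\qquad p(e)=1+\tfrac12(r_++r_--r_0). \tag{3}$$

Choose $e\in J$ with $\xi\cdot e\le0$. At the point $se+te_3$, set $\ell_1=(\xi\cdot e)s+t$ and $\ell_2=s+(\xi\cdot e)t$. Convexity and (3) give $0\le p-\ell_1\le\rho$ on $[e_3,e+e_3]$ and $|p-\ell_2|\le3\rho$ on $[e-e_3,e+e_3]$. So $|p-\max(\ell_1,\ell_2)|\le3\rho$ on the quarter circle from $e$ to $e_3$.

Parametrize this arc by $v(z)$, using the orthonormal pair $(e_3+e)/\sqrt2$, $(e_3-e)/\sqrt2$. Subtracting a linear form from $p$ gives a network $q$ with
$$q(v(0))=0,\qquad\big|q(v(z))-\kappa|z|\big|\le6\rho,\qquad\kappa=\frac{1-\xi\cdot e}{\sqrt2}\ge\frac1{\sqrt2}.$$
Proposition 3.1 with $z=30\rho/\kappa$ and $\alpha=24\rho$ yields $\beta\le96\rho$.

For every $e\in J$, (1) and (3) now give
$$1\le2\sum_i\exp\Big(-\frac{|1-a_i\cdot e|}{96\rho}\Big).$$
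For any $a$, the set $\{e:|1-a\cdot e|\le r\}$ has measure at most $C\sqrt r$. Indeed, if $r\le\frac12$ and the set is non-empty, the horizontal part of $a$ has norm at least $\frac12$, so a cosine is confined to an interval of length $4r$. Integrating over $J$, we obtain $\frac34\le Cm\sqrt\rho$. This proves the first claim, and both lower bounds follow from it.

For the upper bounds, use the bipyramid over a regular $N$-gon, whose error is at most $1-\cos(\pi/N)$. Take $N=m-2$ for averaging and $N=(m-2)k$ for sharing, and let $\beta\to0$. ∎

## 4 Discussion

Fix $d\ge3$ and $G$, and let $\varepsilon\to0$. To guarantee accuracy $\varepsilon$ on $\mathcal K_G$, an averaged network stores on the order of $\varepsilon^{-n/2}$ vectors. Evaluated as written, it uses on the order of $|G|\varepsilon^{-n/2}$ inner products. Moving the group sum inside the logarithm divides both numbers by $|G|$, and keeps exact convexity, smoothness and invariance. This removes the worst-case overhead noted in [11].

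**Limitations.** Theorems 2.1 and 2.2 are worst-case statements, and sums may help for particular bodies. The constants depend on the dimension, and we do not claim that the polynomial thresholds in $|G|$ are optimal. The results concern approximation and say nothing about training.

**Broader impact.** Non-negative combinations of basis shapes are a simple way to enforce convexity in shape optimization. Theorem 2.2 shows that, already in $\mathbb R^3$, a fixed basis needs $\exp(c/\varepsilon)$ shapes to be uniformly $\varepsilon$-accurate.

## 5 Conclusion

For $d\ge3$ and widths beyond a polynomial in $|G|$, we determined the worst-case errors of averaged and weight-sharing sublinear networks, with constants independent of the group. The underlying tool is a stable form of indecomposability, which also determines the logarithmic size of Minkowski dictionaries up to constants.

Two questions remain open: the rates when $m$ is small compared with $|G|$, and the behavior of power means of the functions $p\circ g$, which interpolate between the average and the maximum.

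## References

[1] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[2] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[4] K. Fukuda and C. Weibel. On f-vectors of Minkowski additions of convex polytopes. arXiv:math/0510470.

[5] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, 2013.

[6] G. C. Shephard. Decomposable convex polyhedra. *Mathematika* 10, 1963.

[7] G. C. Shephard. Approximation problems for convex polyhedra. *Mathematika* 11, 1964.

[8] C. Berg. Shephard's approximation theorem for convex bodies and the Milman theorem. *Math. Scand.* 25, 1969.

[9] R. Schneider and F. E. Schuster. Rotation invariant Minkowski classes of convex bodies. arXiv:1207.7286.

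[10] E. Bakaev, F. Brunck and A. Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779.

[11] E. Martinet. Parametrizing convex sets using sublinear neural networks. arXiv:2605.03520.

[12] E. Martinet and I. Ftouhi. Numerical exploration of the range of shape functionals using neural networks. arXiv:2602.14881.

[13] O. Puny et al. Frame averaging for invariant and equivariant network design. arXiv:2110.03336.

[14] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

[15] T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

[16] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

[17] G. Voronoi. Nouvelles applications des paramètres continus à la théorie des formes quadratiques. Deuxième mémoire. *J. Reine Angew. Math.* 134, 1908, and 136, 1909.

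[18] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd edition. Springer, 1999.

## A Reminder of convex geometry

The facts on convex bodies below can be found in [5]. We write $\operatorname{cap}(u,r)=\{v\in\mathbb S:|v-u|\le r\}$, and $U_r$ for the open ball of radius $r$ about $0$ in $\mathbb R^n$.

**Mean width and first area measure.** We have $M(h_L)\ge c\operatorname{diam}L$. For sublinear $h$, the distribution
$$\mu_h=\big(h+\tfrac1n\Delta_{\mathbb S}h\big)\sigma$$
is a non-negative measure, being $1/n$ times the trace of the Hessian of $h$. It is additive in $h$, vanishes for linear forms and has mass $M(h)$. Testing it against a cutoff function gives, for $r\le\frac12$ and every linear form $\ell$,
$$\mu_h(\operatorname{cap}(u,r))\le Cr^{n-2}\sup_{\operatorname{cap}(u,2r)}|h-\ell|. \tag{4}$$

**Surface area.** Surface area is monotone on convex bodies. Hence, for every convex body $L$, every $a\in\mathbb R^d$ and every $r>0$,
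$$\mathcal H^n(\partial L\cap(a+rB))\le Cr^n. \tag{5}$$
The subdifferential $\partial h_L(x)$ is the face of $L$ with outer normal $x$. Each boundary point of $L+\delta B$ has a unique outer unit normal, which depends continuously on the point.

**Primitive lattices.** For each $n$ there is a lattice $\Lambda\subset\mathbb R^n$ whose Delaunay cells are all simplices. An example is $A_n^*$, whose Voronoi cell is the permutohedron [17], [18, Chapter 21]. Each $(n-2)$-face of the Voronoi tiling then belongs to exactly three cells, and their centers form a triangle.

We fix such a lattice, scaled so that the Voronoi cell $V=-V$ of the origin lies in $\overline U_{1/2}$. Let $\lambda_*$ be a shortest non-zero lattice vector. Then $|\lambda_*|\le1$ and $\pm\lambda_*/2\in V$.

## B Proofs

Throughout this appendix $n\ge2$.

### B.1 Local rigidity

Our model is the convex function
$$\psi(y)=\max_{\lambda\in\Lambda}\big(\lambda\cdot y-\tfrac12|\lambda|^2\big)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,\Lambda)^2.$$
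It is affine with gradient $\lambda$ on $\lambda+V$. We have $\psi(0)=0$, $\psi\ge\frac{15}8$ on $\partial U_2$, and
$$\psi\big((\tfrac12+r)\lambda_*\big)=|\lambda_*|^2\max(r,0)\qquad(|r|\le1). \tag{6}$$

For a function $f$ on $\mathbb R^n$ and $b\in\mathbb R^n$, define
$$\gamma(f,b)=\sum_{v\text{ vertex of }V}\big(f(b+v)-f(b)\big).$$
This vanishes on affine functions, because $V=-V$. If $f$ is convex and $\ell_b$ is a supporting affine function at $b$, then $f-\ell_b$ is non-negative and attains its maximum over $b+V$ at a vertex. Thus
$$0\le f-\ell_b\le\gamma(f,b)\qquad\text{on }b+V. \tag{7}$$

**Proposition B.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $\gamma=\sum_{\lambda\in\Lambda,\,|\lambda|\le6}\gamma(f,\lambda)$. There are $t\ge0$ and an affine $\ell$ such that $|f-t\psi-\ell|\le C_0\gamma$ on $U_4$.*

*Proof.* Consider the finite-dimensional space of families of affine functions $(\ell_\lambda)_{|\lambda|\le6}$. Map each family to the restrictions of the differences $\ell_\lambda-\ell_{\lambda'}$ to $(\lambda+V)\cap(\lambda'+V)$. This is a fixed linear map.

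By (7), the family of supporting functions has an image of size at most $C\gamma$. It is therefore within $C\gamma$ of the kernel. This gives a continuous function $\tilde f$ on the union of these cells, affine on each, with $|f-\tilde f|\le C\gamma$.

Let $\xi_\lambda$ be the gradient of $\tilde f$ on $\lambda+V$. Across a facet, continuity gives $\xi_\lambda-\xi_{\lambda'}=t_{\lambda\lambda'}(\lambda-\lambda')$ for some real $t_{\lambda\lambda'}$. Around an $(n-2)$-face, the three jumps add up to zero. Since the three centers form a triangle, their three coefficients are equal.

If a cell meets $U_4$, all cells touching it have centers in $\overline U_6$. Its facets are connected through $(n-2)$-faces, so they all carry the same coefficient. The cells meeting $U_4$ are connected through facets, so this coefficient $t$ is common to all of them. Hence $\tilde f-t\psi$ is affine on $U_4$.

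If $t<0$, the inequality $f(y)+f(-y)\ge2f(0)$ with $|y|=2$ gives $|t|\le C\gamma$. In that case we replace $t$ by $0$. ∎

By (6) and (7), $\gamma_*:=\gamma(\psi,\lambda_*/2)$ is positive. Let $\nu$ be the number of vertices of $V$, and fix
$$\tau=\min\big(|\lambda_*|^2/100,\ \gamma_*/(4\nu)\big).$$

### B.2 Construction of the bodies

Let $R\ge100$, and let $\delta\le R^{-2}|G|^{-2}$ be small. The symbol $o(1)$ refers to $\delta\to0$ with $R$ fixed. It is uniform in all other data, including $G$. Until $R$ is chosen, constants do not depend on it.

**Patches.** Let $X$ be a maximal $G$-invariant subset of $\mathbb S\setminus\Sigma_{R\delta}$ with mutual distances greater than $R\delta$. Then $|X|\le C(R\delta)^{-n}$. Every point outside $\Sigma_{R\delta}$ is within $R\delta$ of $X$, since otherwise its orbit could be added.

The group acts freely on $X$, so we can choose linear isometries $O_x:\mathbb R^n\to x^\perp$ with $O_{gx}=gO_x$. Set
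$$\iota_x(y)=x+\delta O_xy,\qquad\pi_x=\iota_x/|\iota_x|,\qquad Z_xh=\delta^{-2}\,h\circ\iota_x.$$
The chart $\pi_x$ is $\delta$-Lipschitz, and on $U_{3R}$ it multiplies distances by $\delta(1+o(1))$. The operator $Z_x$ sends sublinear functions to convex ones, and linear forms bijectively to affine functions. For positively homogeneous $f$ and $|b|\le2R$,
$$|\gamma(Z_xf,b)|\le C\delta^{-2}\|f\|. \tag{8}$$

Define
$$D_x=\{y\in U_{2R}:\iota_x(y)\cdot x>\iota_x(y)\cdot x'\text{ for all }x'\in X\setminus\{x\}\}.$$
This set is open and convex, and contains $U_{R/2}$. The patches $\pi_x(D_x)$ are disjoint and cover $\mathbb S\setminus\Sigma_{R\delta}$ up to a null set.

Put $D_x^k=(1-2k/R)D_x$. By convexity, $D_x^k+\overline U_j\subset D_x^{k-j}$ for $0\le j\le k\le11$. Let
$$A=\mathbb S\setminus\bigcup_x\pi_x(D_x^9).$$
Its $\delta$-neighborhood $A^\delta$ misses every $\pi_x(D_x^{11})$. Since $D_x\setminus D_x^{11}$ has volume at most $CR^{n-1}$, (2) gives
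$$\sigma(A^\delta)\le C|X|\delta^nR^{n-1}+C|G|^2R\delta\le C/R. \tag{9}$$

**Bodies.** For $s\in\{0,1\}^X$ constant on orbits, put $\Lambda_x=\Lambda+s_x\lambda_*/2$ and
$$Y_s=\bigcup_x\pi_x(\Lambda_x\cap D_x)\ \cup\ \Big(\mathbb S\setminus\bigcup_x\pi_x(D_x)\Big),\qquad K_s=\operatorname{conv}Y_s.$$
The set $Y_s$ is closed and invariant. It is also $\delta/2$-dense. Indeed, the segment from $y\in D_x$ to a nearest point of $\Lambda_x$ either ends in $D_x$ or meets $\partial D_x$, and $\pi_x(\partial D_x)\subset Y_s$.

On the sphere, $h_{K_s}(u)=1-\frac12\operatorname{dist}(u,Y_s)^2$. Hence $\|h_{K_s}-1\|\le\delta^2/8$ and $K_s\in\mathcal K_G$. For $y\in D_x^1$, any point of $Y_s$ nearest to $\pi_x(y)$ lies in the same patch, and so comes from $\Lambda_x$. Therefore
$$Z_xh_{K_s}(y)=\delta^{-2}+\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,\Lambda_x)^2+o(1)\qquad(y\in D_x^1). \tag{10}$$

**Sites and blocks.** A *site* of $s$ is a pair $(x,b)$ with $b\in\Lambda_x\cap D_x^2$. There are at most $CR^n$ sites per patch, and at most $C\delta^{-n}$ in total. Define
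$$\Gamma_s(h)=\delta^n\sum_{\text{sites }(x,b)}\gamma(Z_xh,b).$$
This functional is linear, and non-negative on sublinear functions. The main term of (10) is affine on each $b+V$, so $\Gamma_s(h_{K_s})=o(1)$.

A *block* is a site $Q=(x,b)$ with $b\in D_x^8$. For $t>0$, we call it *$t$-sharp* for $h$ if, for some affine $\ell$,
$$|Z_xh(b+y)-t\psi(y)-\ell(y)|\le\tau t\qquad(y\in U_4). \tag{11}$$

For $h=h_L$, let $F_Q$ be the set of points of $\partial(L+\delta B)$ whose outer normal lies in $\pi_x(b+U_2)$. Normals are unique and patches are disjoint, so each point belongs to at most $C$ of the sets $F_Q$.

**Proposition B.2.** *If $Q$ is $t$-sharp for $h_L$, then $\mathcal H^n(F_Q)\ge c(\delta t)^n$.*

*Proof.* The function $f(y)=Z_xh_{L+\delta B}(b+y)$ is the sum of $Z_xh_L(b+y)$ and a smooth convex function. Add the tangent of the latter at $0$ to the function $\ell$ of (11), and call the result $\ell'$. Then $f-\ell'\le\tau t$ at $0$, and $f-\ell'\ge(\frac{15}8-\tau)t$ on $\partial U_2$.

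For $|\xi|\le t/2$, the minimum of $f(y)-\ell'(y)-\xi\cdot y$ over $\overline U_2$ is therefore attained in $U_2$. So $\partial f(U_2)$ contains a ball of radius $t/2$. By the chain rule, $\partial f(U_2)=\delta^{-1}O_x^TF_Q$. The claim follows because $O_x^T$ is $1$-Lipschitz. ∎

### B.3 Selection of a summand

**Proposition B.3.** *There are $R,T,\eta_0,c,C$, depending only on $d$, with the following property. Let $0<\eta\le\eta_0$ and $\delta\le\delta_0|G|^{-2}$, where $\delta_0>0$ depends only on $d$ and $\eta$. Suppose that a finite sum $H=\sum_jh_j$ of sublinear functions satisfies $\|H-h_{K_s}\|\le\eta\delta^2$. Then some $h=h_j/M(h_j)$, with $M(h_j)>0$, satisfies:*

*(a) $\Gamma_s(h)\le C\eta$;*

*(b) at least $c\delta^{-n}$ blocks $Q$ are $t_Q$-sharp for $h$, with $1/T\le t_Q\le T$.*

We call the blocks in (b) *good*.

*Proof.* By (8) and $\Gamma_s(h_{K_s})=o(1)$, we have $\Gamma_s(H)\le C\eta$ when $\delta_0$ is small.

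Taking $\eta_0\le\frac12$, we also have $\|H-1\|\le\delta^2$, so $M(H)\ge\frac12$. Applying (4) with $\ell(v)=u\cdot v$ gives $\mu_H(\operatorname{cap}(u,\delta))\le C\delta^n$ for every $u$. Cover $A$ by such caps, centered at a maximal $\delta$-separated subset of $A$. By (9), $\mu_H(A)\le C\sigma(A^\delta)\le C/R$.

The functionals $M(h)$ and $\Phi(h)=\eta^{-1}\Gamma_s(h)+R\,\mu_h(A)$ are additive and non-negative on sublinear functions, and $\Phi(H)\le CM(H)$. Hence some normalized summand $h=h_L$ satisfies
$$M(h)=1,\qquad\Gamma_s(h)\le C\eta,\qquad\mu_h(A)\le C/R.$$
This proves (a).

For each block $Q=(x,b)$, apply Proposition B.1 to $Z_xh(b+\cdot)$, obtaining $t_Q$ and $\gamma_Q$. All pairs $(x,b+\lambda)$ with $|\lambda|\le6$ are sites, so
$$\delta^n\sum_Q\gamma_Q\le C\Gamma_s(h)\le C\eta.$$

The caps $\operatorname{cap}(\pi_x(b),\delta)$ of the blocks cover $\mathbb S\setminus A$. Each doubled cap lies in $\pi_x(b+U_4)$, where $h$ is within $C\delta^2(t_Q+\gamma_Q)$ of a linear form. By (4),
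$$1=\mu_h(\mathbb S)\le\frac CR+C\delta^n\sum_Q(t_Q+\gamma_Q).$$
Fix $R$ so that the first term on the right is at most $\frac12$.

Blocks with $\tau t_Q\le C_0\gamma_Q$ contribute at most $C\eta$ to $\delta^n\sum t_Q$. All other blocks are $t_Q$-sharp, and we write $\sum'$ for a sum over them. For $\eta_0$ small,
$$\delta^n\sum\nolimits't_Q\ge c_1. \tag{12}$$

On the other hand, $M(h)=1$ bounds the diameter of $L$, and hence the surface area of $L+\delta B$. Proposition B.2 and the bounded overlap of the $F_Q$ give
$$\delta^n\sum\nolimits't_Q^{\,n}\le C.$$
Thus blocks with $t_Q>T$ contribute at most $CT^{1-n}$ to (12). Blocks with $t_Q<1/T$ contribute at most $C/T$. Since $n\ge2$, we can fix $T$ so that the remaining blocks contribute at least $c_1/2$. There are then at least $c_1\delta^{-n}/(2T)$ of them. ∎

### B.4 Proof of Theorem 2.1

Take $s=0$ and $\eta=\eta_0$, and suppose that an element of $\mathcal N_m^+$ is within $\eta_0\delta^2$ of $h_{K_s}$. Proposition B.3 provides a network $p=h_L\in\mathcal N_m$ with at least $c\delta^{-n}$ good blocks. We show that $m\ge c_2\delta^{-n}$, decreasing $\delta_0$ if necessary.

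**The temperature.** Take a good block $(x,b)$, with multiplier $t$. By (6) and (11), subtracting a linear form from $p$ gives a network $q$ such that
$$\Big|Z_xq\big(b+(\tfrac12+r)\lambda_*\big)-\tfrac12t|\lambda_*|^2|r|\Big|\le2\tau t\qquad(|r|\le1),$$
and $q(u)=0$ at $u=\pi_x(b+\lambda_*/2)$.

The image of this segment under $\pi_x$ is an arc $v(z)$ as in Proposition 3.1, with $z=r\delta|\lambda_*|(1+o(1))$. Choose $z=\delta|\lambda_*|/3$. In units of $t\delta^2|\lambda_*|^2$,
$$q(v(\pm z))\ge\tfrac16-\tfrac1{50}-o(1)\ge\tfrac17,\qquad q(v(\pm2z))\le\tfrac13+\tfrac1{50}+o(1)\le\tfrac37.$$
Proposition 3.1 gives $\beta\le T\delta^2$.

**The number of neurons.** Let $F$ be the union of the sets $F_Q$ over the good blocks. By Proposition B.2 and bounded overlap, $\mathcal H^n(F)\ge c$.

Take $\zeta\in F_Q$, with $Q=(x,b)$ good. Let $u\in\pi_x(b+U_2)$ be its normal, and set $\zeta'=\zeta-\delta u=\nabla p(u)$. By (11), the convex function $Z_xp(b+\cdot)-\ell$ is bounded by $9T$ on $U_4$, so its gradient is bounded by $9T$ on $U_2$. Comparing it with its tangent gives $p(v)-\zeta'\cdot v\le C\delta^2$ on $\pi_x(b+U_4)$, a set which contains $\operatorname{cap}(u,\delta)$.

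Put $\phi_i=p(u)-a_i\cdot u\ge0$. Since $a_i\cdot v\le p(v)$, we obtain
$$(a_i-\zeta')\cdot u=-\phi_i,\qquad(a_i-\zeta')\cdot v\le C\delta^2\quad\text{for }v\in\operatorname{cap}(u,\delta).$$
Taking $v=u\cos\delta+e\sin\delta$, with $e$ any unit vector orthogonal to $u$, bounds the tangential part of $a_i-\zeta'$. It follows that
$$|a_i-\zeta|\le C(\delta+\phi_i/\delta).$$
Together with (1) and $\beta\le T\delta^2$, this yields
$$1=\sum_ie^{-\phi_i/\beta}\le C\sum_ie^{-c|a_i-\zeta|/\delta}\qquad(\zeta\in F).$$
By (5), the integral of each exponential over $\partial(L+\delta B)$ is at most $C\sum_{k\ge0}e^{-ck}((k+1)\delta)^n\le C\delta^n$. Integrating over $F$ gives $m\ge c_2\delta^{-n}$.

**Conclusion.** Given $m\ge C|G|^{2n}$, choose $\delta=(c_2/(2m))^{1/n}$, which is at most $\delta_0|G|^{-2}$. Then $m<c_2\delta^{-n}$, so no element of $\mathcal N_m^+$ is within $\eta_0\delta^2=cm^{-2/n}$ of $h_{K_s}$.

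The two-sided estimates follow from Proposition 2.1 and the inclusions $\mathcal A_m^G\subset\mathcal N_m^+$ and $\mathcal W_m^G\subset\mathcal N_{m|G|}$. ∎

### B.5 Proof of Theorem 2.2

**Part (i).** Take $G$ trivial and write $\varepsilon=\eta\delta^2$, where $\eta\le\eta_0$ is fixed below. For each $s\in\{0,1\}^X$, Proposition B.3 provides $h^s\in\mathcal D$ with $M(h^s)=1$.

Let $I_s$ be the set of $x\in X$ whose patch contains a good block for $h^s$. Since $R$ is fixed, $|I_s|\ge c_3\delta^{-n}$. For each $x\in I_s$, choose a good block $(x,b)$ and put $b_x=b+\lambda_*/2$. By (11) and the choice of $\tau$,
$$\gamma(Z_xh^s,b_x)\ge\frac{\gamma_*-2\nu\tau}{T}\ge2c_4,\qquad c_4:=\frac{\gamma_*}{4T}.$$

Call $s'$ *close* to $s$ if $h^{s'}$ is within $\theta\delta^2$ of $h^s$ modulo linear forms. By (8), a small constant $\theta$ ensures that $\gamma(Z_xh^{s'},b_x)\ge c_4$ for all $x\in I_s$ whenever $s'$ is close to $s$.

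If $s'_x\ne s_x$, then $(x,b_x)$ is a site of $s'$. So, for $s'$ close to $s$,
$$c_4\,\delta^n\,\#\{x\in I_s:s'_x\ne s_x\}\le\Gamma_{s'}(h^{s'})\le C\eta.$$
The constants here do not depend on $\eta$. We fix $\eta$ so small that $s'$ differs from $s$ on at most a quarter of $I_s$.

By Hoeffding's inequality, at most a fraction $e^{-|I_s|/8}$ of all $s'\in\{0,1\}^X$ are close to a given $s$. A greedy selection gives at least $\exp(c_3\delta^{-n}/8)$ patterns, no two of which are close. This proves (i).

**Part (ii).** For the upper bound, $\mathcal K$ has an $\varepsilon$-net of cardinality at most $\exp(C\varepsilon^{-n/2})$ by [3].

For the lower bound, let $L_1,\dots,L_N$ be an admissible family. Apply (i) to the support functions of all their affine images. Points have $M=0$, so they do not occur among the normalized functions.

By John's theorem, each $L_j$ of dimension $k\ge1$ is affinely equivalent to a set $\tilde L_j\subset\mathbb R^k$ lying between the centered balls of radii $1$ and $d$. An affine image with $M=1$ has bounded diameter. It is therefore a translate of $S\tilde L_j$, where $S:\mathbb R^k\to\mathbb R^d$ is linear with operator norm at most $C$.

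The map $S\mapsto S\tilde L_j$ is $d$-Lipschitz from the operator norm to the Hausdorff distance. Hence each $L_j$ accounts for at most $(C/\varepsilon)^{d^2}$ of the separated functions in (i), and
$$N\,(C/\varepsilon)^{d^2}\ge\exp(c\varepsilon^{-n/2}).$$
For small $\varepsilon$, this gives $\log N\ge c\varepsilon^{-n/2}$. ∎
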